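\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}

\newtheorem{mydef}{\textbf{Definition}}[section]
\newtheorem{assump}[mydef]{\textbf{Assumption}}
\newtheorem{thm}[mydef]{\textbf{Theorem}}
\newtheorem{prop}[mydef]{\textbf{Proposition}}
\newtheorem{cor}[mydef]{\textbf{Corollary}}
\newtheorem{ex}[mydef]{\textbf{Example}}
\newtheorem{lem}{\textbf{Lemma}}
\renewcommand{\thelem}{A.\arabic{lem}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\T}{\mathbb{TX}}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\St}{\mathcal S}
\newcommand{\C}{\mathcal C}
\newcommand{\ii}{\mathrm i}

\title{\LARGE\bf Passivity and Smoothness in Evolutionary Game Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cost of smoothness in evolutionary dynamic models. We show that a $\delta$-passive, Nash stationary model of class $\C^{k,1}$, $k\ge1$, approaches interior Nash equilibria of Lipschitz games no faster than $t^{-1/k}$, and that this rate is attained. We then show that smooth models that converge exponentially lose a stability guarantee of $\delta$-passivity. Consider any $\C^2$ model with at least three strategies that reacts only to payoff differences, rests when all payoffs are equal, and makes an interior Nash equilibrium of one $\C^1$ game exponentially stable. For every sufficiently slow payoff smoothing, we construct a strongly concave potential game in which this model has an unstable equilibrium or an attracting cycle. For the replicator dynamics, we exhibit such a cycle in a three-link congestion game.
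\end{abstract}

\section{Introduction}
An evolutionary dynamic model (EDM) specifies how a large population redistributes itself over finitely many strategies when it is shown a payoff vector. A basic problem is to find properties of an EDM that make it converge to Nash equilibria in a whole class of games, including games whose payoffs have dynamics of their own. One such property is $\delta$-passivity. This paper identifies a limit on which EDMs can have it, and shows that the limit is also visible in closed-loop trajectories.

Hofbauer and Sandholm \cite{hs} proved convergence of several families of EDMs in stable games. Fox and Shamma \cite{fs} traced these results to $\delta$-passivity and extended them to dynamic payoffs. Park, Shamma, and Martins \cite{psm} characterized $\delta$-passivity in terms of the vector field and derived asymptotic stability from it. They also proved that the replicator dynamics are not $\delta$-passive \cite[Prop.~III.5]{psm}, by observing that the dissipation rate would be a cubic polynomial in the payoffs.

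Later work enlarged the scope of the method \cite{pms,am,km,cert}. In particular, Hankins et al.\ \cite{hankins} proved that $\delta$-passive EDMs with Nash stationarity and strict positive correlation converge in potential games with smoothed payoffs, whatever the smoothing rate. Imitative rules have remained outside the method, which has motivated a different notion of dissipativity \cite{ccw,jm}.

On the negative side, Mabrok and Shamma \cite{ms} and Abdelraouf, Gupta, and Shamma \cite{ags} constructed destabilizing games for dynamics whose linearizations fail a passivity test. Laraki and Mertikopoulos \cite{lm} remarked that convergence of the second-order replicator dynamics in potential games is unclear.

The standard $\delta$-passive, Nash stationary EDMs, such as the Smith dynamics \cite{smith}, have a kink where payoffs are tied. The replicator dynamics are smooth there. \textbf{Our goals are} \textbf{(i)} to determine how much speed a $\delta$-passive EDM loses when the kink is removed, and \textbf{(ii)} to decide whether a smooth and fast EDM could be stable under smoothed payoffs for some reason other than $\delta$-passivity. To our knowledge, neither question has been answered before.

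\subsection{Summary of the Main Contributions}
All statements concern single-population EDMs that satisfy Assumption~\ref{as:standing}: they preserve the simplex, react only to payoff differences, and rest when all payoffs are equal.
\begin{enumerate}
\item We prove that a $\delta$-passive, Nash stationary EDM of class $\C^{k,1}$, $k\ge 1$, has speed $O(\|p\|^{k+1})$ at small payoffs $p$. This gives the sharp lower bound $t^{-1/k}$ on its distance to interior Nash equilibria of Lipschitz games. Already in class $\C^1$, no interior Nash equilibrium of a $\C^1$ game is exponentially stable.

\item For $n\ge3$ strategies, we consider any $\C^2$ EDM whose linear response to payoffs is invertible at one state. We construct strongly concave potential games in which it has an unstable equilibrium or an attracting cycle under sufficiently slow smoothing. We also make its equilibrium unstable under the payoff model of \cite[Prop.~V.2]{psm}.

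\item We give one family of examples showing that the result on smoothing fails without differentiability, without invertibility, for $n=2$, or for fast smoothing.
\end{enumerate}
The main case of the second contribution cannot be detected by linearization. It uses a $1{:}2$ resonance in which both modes gain energy, and a nonlinear frequency shift that stops their growth. This mechanism is known in plasma physics as the explosive instability and its saturation \cite{crs,opwk}. What we add is that the boundary of the simplex forces a state at which a concave potential can excite it.

\subsection{Paper Organization}
Section~\ref{sec:bg} fixes the model. Section~\ref{sec:flat} presents the lower bounds for $\delta$-passive EDMs. Section~\ref{sec:cycles} presents the destabilizing games and examines the hypotheses they require. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

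\subsection{Notation}
\begin{itemize}
\item $\X$, $\T$ -- the simplex $\{x\in\R^n_+ \mid \mathbf 1^Tx=1\}$, $n\ge2$, and the subspace $\{z \mid \mathbf 1^Tz=0\}$. Interiors, boundaries, balls, and derivatives in $x$ refer to the affine hull of $\X$.
\item $\Pi$ -- the orthogonal projection onto $\T$.
\item $\|\cdot\|$, $[s]_+$, $\ii$ -- the Euclidean norm, $\max\{s,0\}$, and the imaginary unit.
\item $\C^k$, $\C^{k,1}$ -- maps that are $k$ times continuously differentiable on a neighborhood of their domain, and those whose $k$-th derivatives are also locally Lipschitz.
\item $DG(x)[v]$ -- the derivative of $G$ at $x$ in direction $v$.
\end{itemize}

\section{Background on Evolutionary Dynamics}\label{sec:bg}
\subsection{Evolutionary Dynamic Models}
An EDM is a system
\begin{align}\label{eq:edm}
\dot x(t)=\V(p(t),x(t))
\end{align}
with a locally Lipschitz vector field $\V:\R^n\times\X\to\T$. Here $x$ is the population state and $p$ is the payoff vector. We use three conditions: \textit{Nash Stationarity}, \textit{Positive Correlation}, and strict positive correlation in the interior.
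\begin{align}
&\V(p,x)=0 \iff x\in\argmax_{y\in\X}p^Ty \tag{\textbf{NS}}\label{eq:ns}\\
&p^T\V(p,x)\ge0 \text{ for all }(p,x) \tag{\textbf{PC}}\label{eq:pc}\\
&p^T\V(p,x)>0\text{ if }x\in\mathrm{int}(\X),\ \Pi p\ne0 \tag{\textbf{PC}$^\circ$}\label{eq:pci}
\end{align}
As in \cite{psm}, an EDM with \eqref{eq:ns} and \eqref{eq:pc} is called \textit{payoff monotonic}.

\begin{mydef}\label{def:passive}
The EDM is \textit{$\delta$-passive} if some $\C^1$ storage function $\St:\R^n\times\X\to\R_+$ satisfies, for all $(p,x)$,
\begin{align}
\nabla_p\St(p,x)&=\V(p,x) \tag{\textbf{P1}}\label{eq:p1}\\
\nabla_x^T\St(p,x)\,\V(p,x)&\le0 \tag{\textbf{P2}}\label{eq:p2}
\end{align}
\end{mydef}
These conditions are the pointwise form of the dissipation inequality $\frac{\mathrm d}{\mathrm dt}\St\le\dot p^T\dot x$; see \cite[Thm.~III.3]{psm} and its proof. The next assumption is in force throughout.

\begin{assump}\label{as:standing}
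For all $(p,x)$,
\begin{enumerate}
\item $\V_i(p,x)\ge0$ whenever $x_i=0$;
\item $\V(p,x)=\V(\Pi p,x)$;
\item $\V(0,x)=0$. \hfill$\square$
\end{enumerate}
\end{assump}
Item 1) says that $\X$ is forward invariant. Item 2) holds for every $\delta$-passive EDM, since \eqref{eq:p1} gives $\mathbf 1^T\nabla_p\St=0$. Item 3) follows from \eqref{eq:ns}, and by continuity from either of \eqref{eq:pc} and \eqref{eq:pci}. The assumption is therefore no restriction in Section~\ref{sec:flat}.

\begin{mydef}
For a $\C^1$ EDM, let $M(x):\T\to\T$ be the restriction of $D_p\V(0,x)$ to $\T$. The EDM is \textit{responsive} if $M(x)$ is invertible for at least one $x$ in $\mathrm{int}(\X)$.
\end{mydef}

\begin{ex}
\begin{enumerate}
\item \textit{Replicator Dynamics \cite{tj}:}
\begin{align}\label{eq:rep}
\dot x_i=x_i(p_i-p^Tx)
\end{align}
This EDM is polynomial and satisfies \eqref{eq:pci}. It is responsive, with $M(x)=\mathrm{diag}(x)-xx^T$.
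\item \textit{Pairwise Comparison Dynamics \cite{sandholm}:} $\dot x=\V^\varrho(p,x)$, where
\begin{align}\label{eq:pair}
\V_i^\varrho=\sum_{j}\big(x_j\varrho(p_i-p_j)-x_i\varrho(p_j-p_i)\big)
\end{align}
and $\varrho:\R\to\R_+$ is locally Lipschitz and positive exactly on $(0,\infty)$. This EDM is payoff monotonic. It is $\delta$-passive \cite{fs} with
\begin{align}\label{eq:pairS}
\St^\varrho=\sum_{i,j}x_i\Gamma(p_j-p_i),\quad \Gamma(s)=\int_0^s\varrho
\end{align}
The Smith dynamics have $\varrho(s)=[s]_+$. \hfill$\square$
\end{enumerate}
\end{ex}

\subsection{Games and Payoff Models}
A game is a map $\F:\X\to\R^n$. A state $x^*$ is a Nash equilibrium if it maximizes $y\mapsto\F(x^*)^Ty$ over $\X$. For interior $x^*$, this means $\Pi\F(x^*)=0$. We call $\F$ a \textit{strongly concave potential game} if $\Pi\F=-\nabla U$ for a $\C^2$ function $U$ with positive definite Hessian on $\X$. Its only Nash equilibrium is the minimizer of $U$.

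We use the three payoff models that appear in \cite{psm}.
\begin{enumerate}
\item \textit{Static Payoff:}
\begin{align}\label{eq:static}
p=\F(x)
\end{align}
\item \textit{Smoothed Payoff} with rate $\lambda>0$:
\begin{align}\label{eq:smooth}
\dot p=\lambda(\F(x)-p)
\end{align}
\item \textit{Cumulative Payoff} with a concave $\C^1$ function $f$:
\begin{align}\label{eq:cum}
\dot p=\nabla\Big(f(x)-\sum_ix_i\ln x_i\Big)-\frac1n\mathbf 1\mathbf 1^Tp
\end{align}
This is the model of \cite[Prop.~V.2]{psm} with its constants $a_i$ set to one.
\end{enumerate}
The component of $p$ along $\mathbf 1$ affects neither $x$ nor $\Pi p$. We therefore write $p$ for $\Pi p$ and regard the closed loops of \eqref{eq:edm} with \eqref{eq:smooth} and \eqref{eq:cum} as systems on $\T\times\X$.

Responsiveness has a direct meaning under \eqref{eq:static}. The Jacobian at an interior Nash equilibrium $x^*$ of a $\C^1$ game is $M(x^*)\Pi D\F(x^*)$, and local exponential stability holds exactly when this operator on $\T$ is Hurwitz \cite[Cor.~4.3]{khalil}. This requires $M(x^*)$ to be invertible, and in that case $\F(x)=-M(x^*)^{-1}(x-x^*)$ achieves it. Thus \textit{a $\C^1$ EDM is responsive if and only if it makes an interior Nash equilibrium of some $\C^1$ game locally exponentially stable}.

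\section{Smoothness of $\delta$-Passive Evolutionary Dynamic Models}\label{sec:flat}
\subsection{Flatness at Tied Payoffs}
The following theorem shows that each derivative of a $\delta$-passive EDM costs one order of its response to small payoff differences.

\begin{thm}\label{thm:flat}
Consider a $\delta$-passive EDM that satisfies \eqref{eq:ns} or \eqref{eq:pci}.
\begin{enumerate}
\item If $\V$ is $\C^1$, then the EDM is not responsive.
\item If $\V$ is $\C^{k,1}$ for an integer $k\ge1$, then on each bounded set of payoffs there is a constant $C$ such that
\begin{align}\label{eq:flat}
\|\V(p,x)\|\le C\|\Pi p\|^{k+1}\quad\text{for all }x\in\X
\end{align}
\end{enumerate}
In particular, $\V$ is not real analytic.
\end{thm}

The last statement contains \cite[Prop.~III.5]{psm} and extends it from \eqref{eq:rep} to every analytic EDM with \eqref{eq:pci}, imitative or not. The logit dynamics are analytic and $\delta$-passive \cite{psm}. They escape the theorem because they do not rest at every state when payoffs are tied.

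\subsection{Rate of Convergence}
Theorem~\ref{thm:flat} limits the rates at which the asymptotic stability of \cite[Prop.~V.1]{psm} can hold.

\begin{cor}\label{cor:rate}
Consider a $\delta$-passive EDM with \eqref{eq:ns} or \eqref{eq:pci}, under the static payoff of a Lipschitz game $\F$ with an interior Nash equilibrium $x^*$.
\begin{enumerate}
\item If $\V$ and $\F$ are $\C^1$, then $x^*$ is not locally exponentially stable.
\item If $\V$ is $\C^{k,1}$, $k\ge1$, then there is $C>0$ such that every solution with $x(0)\ne x^*$ satisfies
\begin{align*}
\|x(t)-x^*\|\ge\big(\|x(0)-x^*\|^{-k}+Ct\big)^{-1/k}
\end{align*}
\item If $\V$ is $\C^\infty$, then $t^a\|x(t)-x^*\|\to\infty$ for every such solution and every $a>0$.
\end{enumerate}
\end{cor}

The next proposition shows that the exponents cannot be improved and that $\C^1$ cannot be replaced by Lipschitz.

\begin{prop}\label{prop:sharp}
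For an integer $k\ge0$, consider the $\C^{k,1}$ EDM \eqref{eq:pair} with $\varrho(s)=[s]_+^{k+1}$. Let $\F$ be a $\C^1$ game with an interior Nash equilibrium $x^*$, and suppose that $z^TD\F(x)z\le-m\|z\|^2$ on $\X\times\T$ for some $m>0$. Under \eqref{eq:static}, every solution satisfies $\|x(t)-x^*\|=O(t^{-1/k})$ if $k\ge1$, and converges exponentially if $k=0$.
\end{prop}

Theorem~\ref{thm:flat}, Corollary~\ref{cor:rate}, and Proposition~\ref{prop:sharp} are proved in Appendix~B.

\section{Instability of Smooth Responsive Evolutionary Dynamic Models}\label{sec:cycles}
Theorem~\ref{thm:flat} rules out a storage function. Likewise, the converse in \cite[Prop.~V.2]{psm} only concerns Lyapunov functions of a prescribed form. Neither result excludes a smooth responsive EDM whose stability has a different explanation. We now work with the trajectories themselves.

\subsection{Destabilizing Potential Games}
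\begin{thm}\label{thm:cycle}
Suppose that $n\ge3$, and consider a responsive $\C^2$ EDM satisfying Assumption~\ref{as:standing}.
\begin{enumerate}
\item For every sufficiently small $\lambda>0$, there is a strongly concave potential game, with an interior Nash equilibrium $x^*$ and a polynomial $U$ of degree at most four, for which the closed loop with \eqref{eq:smooth} has at least one of the following:
\begin{enumerate}
\item an eigenvalue with positive real part at the equilibrium $(0,x^*)$;
\item an orbitally asymptotically stable periodic orbit along which $x(t)$ is not constant.
\end{enumerate}
If $M(x)$ is symmetric and positive semidefinite for all $x$, then the game can be chosen so that b) holds.
\item There is a concave polynomial $f$ of degree at most four for which the closed loop with \eqref{eq:cum} has a Lyapunov unstable equilibrium $(0,x^*)$, where $x^*$ maximizes $f(x)-\sum_ix_i\ln x_i$.
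\end{enumerate}
\end{thm}

The theorem assumes neither \eqref{eq:ns} nor \eqref{eq:pc}. The game in 1) may depend on $\lambda$, and the cycle that we construct has amplitude of order $\sqrt\lambda$ in $x$.

When $M(x^*)$ is symmetric and positive definite, the eigenvalues of the closed loop with \eqref{eq:smooth} solve $s^2+\lambda s+\lambda\gamma=0$, where $\gamma>0$ ranges over the eigenvalues of $M(x^*)\nabla^2U(x^*)$. The equilibrium is then locally exponentially stable for every $\lambda$ and every strongly concave potential game with equilibrium $x^*$. Linear tests such as those of \cite{ms,ags} therefore cannot produce the games in this case.

\subsection{A Cycle of the Replicator Dynamics}
For \eqref{eq:rep}, the construction can be carried out in a congestion game on three parallel links.

\begin{prop}\label{prop:rep}
Let $n=3$ and $\F_i(x)=-\ell_i(x_i-\frac13)$, with the strictly increasing costs
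\begin{align*}
\ell_1(s)=\ell_2(s)&=3s-\tfrac{36}{5}s^2+6s^3\\
\ell_3(s)&=\tfrac{33}{2}s+\tfrac{729\sqrt3}{400}\lambda^{-1/2}s^3
\end{align*}
For all sufficiently small $\lambda>0$, the closed loop of \eqref{eq:rep} and \eqref{eq:smooth} has an orbitally asymptotically stable periodic orbit on which $x(t)$ is interior and not constant. The same holds for any other smoothing rate $\lambda'>0$ in the game $(\lambda'/\lambda)\F$.
\end{prop}

In the interior, this closed loop is the second-order learning scheme $\ddot y=\lambda(\F(x)-\dot y)$ with $x_i=e^{y_i}/\sum_je^{y_j}$. In connection with the remark in \cite{lm}, convergence in potential games can thus fail even with friction and a strongly concave potential.

Theorem~\ref{thm:cycle} and Proposition~\ref{prop:rep} are proved in Appendix~C.

\subsection{Necessity of the Hypotheses}
For $r\ge0$, add to \eqref{eq:pair} an imitation term with maximal rate $r$:
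\begin{align}\label{eq:family}
\dot x_i=\V_i^\varrho(p,x)+r\,x_i\sum_jx_j\tanh\frac{p_i-p_j}{r}
\end{align}
Terms containing $r$ are omitted when $r=0$.

\begin{prop}\label{prop:family}
The EDM \eqref{eq:family} is payoff monotonic. Suppose that $\lambda>r$ or $n=2$. In every strongly concave potential game with the smoothed payoff \eqref{eq:smooth}, all solutions converge to $(\Pi\F(x^*),x^*)$, where $x^*$ is the Nash equilibrium. This point is Lyapunov stable whenever $x^*$ is interior.
\end{prop}

The proof is in Appendix~D. Convergence for $r=0$ is known \cite{hankins}, and our Lyapunov function for $\lambda>r$ adapts the argument given there.

Let $\varrho_\infty(s)=e^{-1/s}$ for $s>0$ and $\varrho_\infty(s)=0$ otherwise. Proposition~\ref{prop:family} shows that four hypotheses of statement 1) of Theorem~\ref{thm:cycle} are needed, even among payoff monotonic EDMs.
\begin{itemize}
\item \textit{Differentiability.} The Smith dynamics ($r=0$) are stable for every $\lambda$, although they converge exponentially in the games of Proposition~\ref{prop:sharp}.
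\item \textit{Responsiveness.} With $r=0$ and $\varrho=\varrho_\infty$, the EDM is $\C^\infty$ and stable for every $\lambda$.
\item \textit{Slow smoothing.} With $r>0$ and $\varrho=\varrho_\infty$, the EDM is $\C^\infty$ and has the same $M$ as \eqref{eq:rep}. It is stable for all $\lambda>r$, and $r$ can be arbitrarily small.
\item \textit{Three strategies.} For $n=2$, this last EDM is stable for every $\lambda$.
\end{itemize}

\section{Conclusions}\label{sec:concl}
We have shown that a $\delta$-passive, Nash stationary EDM must fail to be $\C^1$ in order to stabilize an interior equilibrium of a $\C^1$ game exponentially, and we have found the best exponent of convergence in each class $\C^{k,1}$. With three or more strategies, every responsive $\C^2$ EDM satisfying Assumption~\ref{as:standing} is unstable or has an attracting cycle in some strongly concave potential game with slowly smoothed payoffs. We do not know whether Theorem~\ref{thm:cycle} holds for EDMs that are only $\C^1$. We have also not treated EDMs with internal states.

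\section*{Appendix}
\subsection*{A. Two Lemmas}
The first lemma describes how the boundary of $\X$ constrains the linear response. Both theorems use it.

\begin{lem}\label{lem:boundary}
Consider a responsive $\C^1$ EDM for which every $M(x)$ is symmetric. Let $\Omega$ be the set of states at which $M(x)$ is invertible, and let $G(x)=M(x)^{-1}$ on $\Omega$. Then $\Omega$ is an open subset of $\mathrm{int}(\X)$, and it contains a segment $[x,x+v]$ with $v^TG(x)v\ne v^TG(x+v)v$.
\end{lem}

\textit{Proof:} If $x_i=0$, then $\V_i(\cdot,x)$ has a minimum at $p=0$ by Assumption~\ref{as:standing}. Every vector in the range of $M(x)$ then has zero $i$-th entry, so $M(x)$ is not onto $\T$. Hence $\Omega\subseteq\mathrm{int}(\X)$, and $\Omega$ is open because $M$ is continuous.

Suppose that there is no such segment. Take $x_0\in\Omega$, and let $\mathbb B$ be the largest open ball about $x_0$ contained in $\Omega$. Denote its radius by $2a$. Its boundary contains a point $\bar x\in\X\setminus\Omega$. For $x\in\mathbb B$ and $\xi\in\T$ with $\|\xi\|\le a$, put $v_\xi=x_0+\xi-x$. The segment $[x,x+v_\xi]$ lies in $\mathbb B$, so
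\begin{align*}
v_\xi^TG(x)v_\xi=v_\xi^TG(x_0+\xi)v_\xi
\end{align*}
The right side is bounded uniformly in $x$ and $\xi$. The identity
\begin{align*}
2\xi^TG\xi=v_\xi^TGv_\xi+v_{-\xi}^TGv_{-\xi}-2v_0^TGv_0
\end{align*}
now shows that the symmetric operator $G(x)$ is bounded on $\mathbb B$. Letting $x\to\bar x$ in $G(x)M(x)=I$ shows that $M(\bar x)$ is invertible, a contradiction. \hfill\QED

Under \eqref{eq:ns}, the second lemma is essentially \cite[Prop.~IV.1]{psm}, and we use the same anti-coordination game.

\begin{lem}\label{lem:const}
If a $\delta$-passive EDM satisfies \eqref{eq:ns} or \eqref{eq:pci}, then $\St(0,\cdot)$ is constant.
\end{lem}

\textit{Proof:} Assume \eqref{eq:ns}. Fix $x',x''\in\X$ and $a>0$, and run \eqref{eq:edm} from $x'$ with $p=a(x''-x)$. By \eqref{eq:p1} and \eqref{eq:p2}, $\frac{\mathrm d}{\mathrm dt}\St\le-a\|\V\|^2$. Since $\St\ge0$, there is a sequence of times along which $\V\to0$ and $x$ tends to some $\bar x$. By \eqref{eq:ns}, $\bar x$ maximizes $y\mapsto(x''-\bar x)^Ty$, which forces $\bar x=x''$. Hence $\St(0,x'')\le\St(a(x''-x'),x')$. Let $a\to0$, and then exchange $x'$ and $x''$.

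Assume \eqref{eq:pci}. Fix $x\in\mathrm{int}(\X)$, $z\in\T$, and $\epsilon>0$. Integrating \eqref{eq:p1} along rays gives $\St(p,x)>\St(0,x)$ for $p\in\T\setminus\{0\}$. For small $a>0$, the minimum of $\St(p,x)-az^Tp$ over $\{p\in\T\mid\|p\|\le\epsilon\}$ is therefore attained at some $p$ with $\|p\|<\epsilon$. There $\V(p,x)=az$, so \eqref{eq:p2} gives $\nabla_x^T\St(p,x)z\le0$. Letting $\epsilon\to0$ yields $\nabla_x^T\St(0,x)z\le0$ for every $z\in\T$. Thus $\St(0,\cdot)$ is constant on $\mathrm{int}(\X)$, and by continuity on $\X$. \hfill\QED

\subsection*{B. Proofs of Theorem~\ref{thm:flat}, Corollary~\ref{cor:rate}, and Proposition~\ref{prop:sharp}}
\subsubsection*{1) Proof of Theorem~\ref{thm:flat}}
By Lemma~\ref{lem:const}, we may subtract a constant from $\St$ so that
\begin{align}\label{eq:Sint}
\St(p,x)=\int_0^1p^T\V(sp,x)\,\mathrm ds
\end{align}
Nonnegativity of $\St$ is not used below.

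\textit{Statement 1).} Suppose that the EDM is responsive. By \eqref{eq:p1}, $M(x)$ is a Hessian and hence symmetric. Let $\Omega$ and $G$ be as in Lemma~\ref{lem:boundary}, and fix $x_0\in\Omega$. For small $v\in\T$ and $x$ in a ball about $x_0$, the implicit function theorem gives a $\C^1$ map $P(v,x)\in\T$ with $\V(P(v,x),x)=v$ and $P(0,x)=0$. Define the local Legendre transform
\begin{align*}
L(v,x)=v^TP(v,x)-\St(P(v,x),x)
\end{align*}
By \eqref{eq:p1}, $\nabla_xL(v,x)=-(\nabla_x\St)(P(v,x),x)$. By \eqref{eq:p2}, $v^T\nabla_xL(v,x)\ge0$. For any fixed $v\in\T$ and small $\epsilon>0$, the function $t\mapsto L(\epsilon v,x_0+tv)$ is therefore nondecreasing while $x_0+tv$ is in the ball.

For each $x$ we have $P(\epsilon v,x)=\epsilon G(x)v+o(\epsilon)$ and $\St(p,x)=\frac12p^TM(x)p+o(\|p\|^2)$. Hence $\epsilon^{-2}L(\epsilon v,x)\to\frac12v^TG(x)v$, and $t\mapsto v^TG(x_0+tv)v$ is nondecreasing near $t=0$. Replacing $v$ by $-v$ shows that it is also nonincreasing. As $x_0$ is arbitrary, $v^TG(\cdot)v$ is constant on every segment in $\Omega$ parallel to $v$. This contradicts Lemma~\ref{lem:boundary}.

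\textit{Statement 2).} Taylor's formula gives
\begin{align*}
\V(p,x)=\sum_{j=1}^k\V^{(j)}(p,x)+O(\|p\|^{k+1})
\end{align*}
uniformly for $x\in\X$ and bounded $p$. Each $\V^{(j)}$ is a homogeneous polynomial of degree $j$ in $p$ whose coefficients are Lipschitz in $x$. It suffices to show that all $\V^{(j)}$ vanish. Suppose otherwise, let $j$ be the least index with $\V^{(j)}\not\equiv0$, and put $h(p,x)=p^T\V^{(j)}(p,x)$. By \eqref{eq:Sint}, as $\epsilon\downarrow0$,
\begin{align}\label{eq:limits}
\frac{\V(\epsilon p,x)}{\epsilon^{j}}\to\V^{(j)}(p,x),\quad
\frac{\St(\epsilon p,x)}{\epsilon^{j+1}}\to\frac{h(p,x)}{j+1}
\end{align}
uniformly on compact sets. With \eqref{eq:p1}, this gives $\nabla_ph=(j+1)\V^{(j)}$. We obtain a contradiction by proving that $h\equiv0$.

Fix $p$. Solutions of $\dot x=\epsilon^{-j}\V(\epsilon p,x)$ stay in $\X$, and $\St(\epsilon p,\cdot)$ does not increase along them, by \eqref{eq:p2}. By Gr\"onwall's inequality, they converge on bounded time intervals to the solutions $\phi_t^p(x)$ of the Lipschitz equation $\dot x=\V^{(j)}(p,x)$. Hence $\phi^p_t(x)\in\X$ for $t\ge0$, and $t\mapsto h(p,\phi_t^p(x))$ is nonincreasing by \eqref{eq:limits}. This function is the derivative of the bounded function $p^T\phi_t^p(x)$, so its limit is zero. Thus, for all $(p,x)$,
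\begin{align}\label{eq:h}
h(p,x)\ge0,\qquad\lim_{t\to\infty}h(p,\phi_t^p(x))=0
\end{align}

If $j$ is even, then $h$ is odd in $p$, and \eqref{eq:h} gives $h\equiv0$. If $j$ is odd, then $h$ is even and $\V^{(j)}$ is odd in $p$. Reversing time shows that $\phi_t^{-p}(y)=x$ for $y=\phi_t^p(x)$. Monotonicity along the flow of $-p$ yields
\begin{align*}
h(p,x)=h(-p,x)\le h(-p,y)=h(p,\phi_t^p(x))
\end{align*}
Letting $t\to\infty$ and using \eqref{eq:h}, we again get $h\equiv0$. This proves \eqref{eq:flat}.

Finally, if $\V$ were analytic, then \eqref{eq:flat} would hold for all $k$ and give $\V\equiv0$. This violates both \eqref{eq:ns} and \eqref{eq:pci}. \hfill\QED

\subsubsection*{2) Proof of Corollary~\ref{cor:rate}}
Statement 1) follows from Theorem~\ref{thm:flat} and the last paragraph of Section~\ref{sec:bg}. For 2), since $\Pi\F(x^*)=0$ and $\F$ is Lipschitz, \eqref{eq:flat} gives $\|\dot x\|\le C'\|x-x^*\|^{k+1}$ on $\X$. By uniqueness, $x(t)\ne x^*$ for all $t$. Hence $\frac{\mathrm d}{\mathrm dt}\|x-x^*\|^{-k}\le kC'$, and we integrate. For 3), apply 2) with $k>1/a$. \hfill\QED

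\subsubsection*{3) Proof of Proposition~\ref{prop:sharp}}
Write $p=\Pi\F(x)$ and $\St=\St^\varrho(p,x)$. The hypothesis on $D\F$ makes $x^*$ the only Nash equilibrium and gives $m\|x-x^*\|\le\|p\|$. By \eqref{eq:p1} and \eqref{eq:p2}, $\dot\St\le-m\|\V^\varrho\|^2$. LaSalle's theorem and \eqref{eq:ns} then give $x(t)\to x^*$.

For large $t$, all $x_i(t)$ are bounded away from zero, so \eqref{eq:pairS} gives $\St\ge c_1\|p\|^{k+2}$ with $c_1>0$. Since $\St^\varrho$ is homogeneous of degree $k+2$ in $p$, we have $p^T\V^\varrho=(k+2)\St$. Therefore $\|\V^\varrho\|\ge c_2\St^{(k+1)/(k+2)}$ with $c_2>0$, and
\begin{align*}
\dot\St\le-mc_2^2\,\St^{1+k/(k+2)}
\end{align*}
It follows that $\St=O(t^{-(k+2)/k})$ for $k\ge1$, and that $\St$ decays exponentially for $k=0$. The bound $m\|x-x^*\|\le(\St/c_1)^{1/(k+2)}$ completes the proof. \hfill\QED

\subsection*{C. Proofs of Theorem~\ref{thm:cycle} and Proposition~\ref{prop:rep}}
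\subsubsection*{1) Prescribing a potential near one state}
Let $x^*\in\mathrm{int}(\X)$. A cubic polynomial whose Hessian at $x^*$ is positive definite becomes strongly convex after adding $L\|x-x^*\|^4$ with $L$ large. Indeed, at distance $s$ from $x^*$ the Hessian of the sum is at least $(m-Cs+4Ls^2)I$, for constants $m,C>0$ that do not depend on $L$.

Let $U_0$ be such a cubic polynomial, with $\nabla U_0(x^*)=0$. Let $H_3$ be the third-order Taylor polynomial of $\sum_ix_i\ln x_i$ at $x^*$. If $K$ and then $L$ are large, the polynomial
\begin{align}\label{eq:f}
f=H_3-KU_0-L\|x-x^*\|^4
\end{align}
is concave. With this $f$, the projection of \eqref{eq:cum} onto $\T$ is
\begin{align}\label{eq:cumloc}
\dot p=-K\nabla U_0(x)+O(\|x-x^*\|^3)
\end{align}

\subsubsection*{2) Proof of Theorem~\ref{thm:cycle} when some $M(x)$ is not symmetric positive semidefinite}
This case is linear, in the spirit of \cite{ms,ags}. By continuity, we may choose such a state $x^*$ in the interior. Write $M=M(x^*)$. We first find a matrix $P$ with columns in $\T$ for which $P^TMP$ has an eigenvalue outside $[0,\infty)$.

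If $v^TMv<0$ for some $v$, take $P=v$. Otherwise $M$ is not symmetric, and there is a plane on which its antisymmetric part is nonzero. Choose a basis $P$ of this plane such that
\begin{align*}
P^TMP=\begin{pmatrix}a_1&c\\-c&a_2\end{pmatrix},\quad a_1,a_2\in\{0,1\},\quad c\ne0
\end{align*}
If $a_1\ne a_2$, rescale the basis vector with $a_i=0$ so that $|c|>\frac12$. The discriminant $(a_1-a_2)^2-4c^2$ is then negative, so the eigenvalues are not real.

Nonzero eigenvalues of $P^TMP$ are eigenvalues of $MPP^T$. For small $a>0$, the positive definite operator $H=PP^T+aI$ thus gives $MH$ an eigenvalue $\gamma\notin[0,\infty)$. One of the two values of $\sqrt{-\gamma}$ has positive real part. Take $U=U_0=\frac12(x-x^*)^TH(x-x^*)$. Under \eqref{eq:smooth}, the roots of $s^2+\lambda s+\lambda\gamma=0$ are closed-loop eigenvalues. They equal $\pm\sqrt{\lambda}\sqrt{-\gamma}+O(\lambda)$, which proves 1a) for small $\lambda$. Under \eqref{eq:cumloc}, the numbers $\pm\sqrt K\sqrt{-\gamma}$ are eigenvalues, which proves 2).

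\subsubsection*{3) Resonant coordinates}
From now on, every $M(x)$ is symmetric positive semidefinite. Then $G$ is $\C^1$ and positive definite on $\Omega$. By Lemma~\ref{lem:boundary}, there is $x^*\in\Omega$ at which the cubic form $v\mapsto v^TDG(x^*)[v]v$ is not identically zero.

Let $d=n-1\ge2$, and choose an isomorphism $B:\R^d\to\T$ with $B^TG(x^*)B=I$. In the coordinates $x=x^*+B\xi$ and $q=B^Tp$, the EDM reads
\begin{align}\label{eq:W}
\dot\xi=q+N(\xi)q+Q(q)+E(q,\xi)
\end{align}
Here $N(\xi)=-B^TDG(x^*)[B\xi]B$ is symmetric and linear in $\xi$, and $Q$ is a real homogeneous quadratic map. The remainder $E$ is $\C^2$ and has zero derivatives up to order two at the origin. Since $\V(0,x)=0$, we also have $E(0,\xi)=0$.

Let $\alpha$ be the coefficient of $\xi_1$ in $N_{12}(\xi)$, and let $\beta$ be the coefficient of $\xi_2$ in $N_{11}(\xi)$. The coefficient of $\xi_1^2\xi_2$ in the cubic form $\xi^TN(\xi)\xi$ is $2\alpha+\beta$. This form is odd and nonzero, so it is not constant on the unit sphere. The sphere is connected because $d\ge2$, so the form has a positive tangential derivative at some point. After multiplying $B$ on the right by an orthogonal matrix, we may take that point and direction to be the first two coordinate vectors. Then $2\alpha+\beta>0$. Set
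\begin{align}\label{eq:const}
b=\frac{2\alpha+\beta}{5}>0,\quad\kappa=2(b-\alpha),\quad\mu=\frac{\sqrt3}{8}b^2
\end{align}

Take the frequencies $\omega_1=1$ and $\omega_j=3j-4$ for $j\ge2$, that is, $1,2,5,8,\dots$. Reduction modulo $3$ shows that the only relation $\omega_j+\omega_k=\omega_l$ is $\omega_1+\omega_1=\omega_2$. For $y,w\in\R^d$, define $z\in\mathbb C^d$ by
\begin{align}\label{eq:z}
y_j=z_j+\bar z_j,\qquad w_j=\ii\omega_j(z_j-\bar z_j)
\end{align}
so that $z_j=\frac12(y_j-\ii w_j/\omega_j)$. Call a monomial in $z,\bar z$ \textit{resonant} for component $j$ if the rotation $z_k\mapsto e^{\ii\omega_k\theta}z_k$, $1\le k\le d$, multiplies it by $e^{\ii\omega_j\theta}$. The only resonant quadratic monomials are $\bar z_1z_2$ for $j=1$ and $z_1^2$ for $j=2$.

Let $u_3$ be any real cubic form in which $y_1^2y_2$ has coefficient $\kappa$, and put
\begin{align*}
g_j=(N(y)w)_j+\frac{\ii}{\omega_j}\partial_ju_3(y)
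\end{align*}
The resonant part of $g_1$ comes from $\alpha y_1w_2+\beta y_2w_1+2\ii\kappa y_1y_2$. That of $g_2$ comes from $\alpha y_1w_1+\frac{\ii}{2}\kappa y_1^2$. By \eqref{eq:const} and \eqref{eq:z}, these parts are
\begin{align}\label{eq:res}
\begin{aligned}
\ii(2\alpha-\beta+2\kappa)\bar z_1z_2&=-\ii b\,\bar z_1z_2\\
\ii(\alpha+\kappa/2)z_1^2&=\ii b\,z_1^2
\end{aligned}
\end{align}
The opposite signs allow both modes to grow together.

\begin{lem}\label{lem:cycle}
Let $\tilde u$ be a fixed polynomial with no terms of degree below three, in which $\xi_1^2\xi_2$ has coefficient $\kappa$. Suppose that $\Pi\F=-\nabla U$, where
\begin{align}\label{eq:U}
U(x^*+B\xi)=\frac12\sum_j\omega_j^2\xi_j^2+\tilde u(\xi)+\frac{\mu}{\sqrt\lambda}\xi_2^4
\end{align}
For all small $\lambda>0$, the closed loop with \eqref{eq:smooth} has an orbitally asymptotically stable periodic orbit on which $x(t)$ is not constant and $\|x(t)-x^*\|=O(\sqrt\lambda)$.
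\end{lem}

\textit{Proof:} Put $\epsilon=\sqrt\lambda$, $\xi=\epsilon y$, and $q=\epsilon^2w$. A prime denotes the derivative with respect to $\epsilon t$. All error terms below are in the $\C^1$ norm on compact sets.

Since $E(0,\xi)=0$ and $D^2E(0,0)=0$, at the point $(\epsilon^2w,\epsilon y)$ we have the uniform estimates $D_qE=o(\epsilon)$, $E=o(\epsilon^3)$, and $D_\xi E=o(\epsilon^2)$. Hence $\epsilon^{-2}E(\epsilon^2w,\epsilon y)=o(\epsilon)$ in $\C^1$. With $u_3$ the cubic part of $\tilde u$ and $\delta_{j2}$ the Kronecker symbol, the closed loop becomes
\begin{align*}
y'&=w+\epsilon N(y)w+o(\epsilon)\\
w_j'&=-\omega_j^2y_j-\epsilon\big(\partial_ju_3(y)+4\mu\delta_{j2}y_2^3+w_j\big)+o(\epsilon)
\end{align*}
In the variables \eqref{eq:z}, this is
\begin{align*}
z_j'=\ii\omega_jz_j+\frac\epsilon2\Big[g_j+2\ii\mu\delta_{j2}y_2^3-z_j+\bar z_j\Big]+o(\epsilon)
\end{align*}
By \eqref{eq:res}, the resonant parts of the brackets are
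\begin{align}\label{eq:avgz}
\begin{aligned}
&-z_1-\ii b\bar z_1z_2&&(j=1)\\
&-z_2+\ii bz_1^2+6\ii\mu|z_2|^2z_2&&(j=2)\\
&-z_j&&(j\ge3)
\end{aligned}
\end{align}

Where $z_1z_2\ne0$, introduce an angle $\theta$ and slow variables $\sigma=(R_1,R_2,\psi,\zeta_3,\dots,\zeta_d)$ by
\begin{align*}
z_1=\frac{R_1}{b}e^{\ii\theta},\quad z_2=\frac{R_2}{b}e^{\ii(2\theta+\psi)},\quad z_j=\zeta_je^{\ii\omega_j\theta}
\end{align*}
Then $\theta'=1+O(\epsilon)$ and $\mathrm d\sigma/\mathrm d\theta=\frac\epsilon2Y(\sigma,\theta)+o(\epsilon)$, where $Y$ is smooth and $2\pi$-periodic in $\theta$. Integrating this equation and its variational equation over one period, as in first-order averaging \cite{svm}, gives the return map
\begin{align}\label{eq:return}
\sigma\mapsto\sigma+\pi\epsilon\bar Y(\sigma)+o(\epsilon)
\end{align}
where $\bar Y$ is the mean of $Y$ over $\theta$. Only the resonant terms \eqref{eq:avgz} contribute to this mean. Since $6\mu/b^2=3\sqrt3/4$, we obtain
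\begin{align*}
\bar Y_{R_1}&=-R_1+R_1R_2\sin\psi\\
\bar Y_{R_2}&=-R_2+R_1^2\sin\psi\\
\bar Y_\psi&=\Big(\frac{R_1^2}{R_2}+2R_2\Big)\cos\psi+\frac{3\sqrt3}{4}R_2^2\\
\bar Y_{\zeta_j}&=(-1+\ii\omega_jR_2\cos\psi)\zeta_j
\end{align*}
This field vanishes at the point $\sigma^*$ given by $R_1=R_2=2$, $\psi=5\pi/6$, and $\zeta_j=0$. Its Jacobian there is block diagonal. The blocks of the $\zeta_j$ have eigenvalues with real part $-1$. The remaining block is
\begin{align*}
\begin{pmatrix}0&1&-2\sqrt3\\2&-1&-2\sqrt3\\-\sqrt3&5\sqrt3/2&-3\end{pmatrix}
\end{align*}
and has characteristic polynomial $(s+2)(s^2+2s+6)$. Hence $D\bar Y(\sigma^*)$ is Hurwitz.

A nondegenerate zero persists under $\C^1$-small perturbations. The map \eqref{eq:return} therefore has a fixed point that tends to $\sigma^*$ as $\epsilon\to0$. Its derivative there is $I+\pi\epsilon(D\bar Y(\sigma^*)+o(1))$, which has spectral radius below one for small $\epsilon$. The corresponding periodic orbit is orbitally asymptotically stable. On it, $y$ is bounded uniformly in $\epsilon$ and $y_1=(4/b)\cos\theta+o(1)$. \hfill\QED

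\subsubsection*{4) Proof of statement 1) of Theorem~\ref{thm:cycle} in the remaining case}
Take $\tilde u=\kappa\xi_1^2\xi_2+L\|\xi\|^4$. By the estimate in Appendix~C.1, we can fix $L$ so that the first two terms of \eqref{eq:U} have a strongly convex sum. The last term is convex because $\mu>0$. Thus $\F=-\nabla U$ is a strongly concave potential game with Nash equilibrium $x^*$, and Lemma~\ref{lem:cycle} gives 1b). \hfill\QED

\subsubsection*{5) Proof of statement 2) of Theorem~\ref{thm:cycle} in the remaining case}
Define $f$ by \eqref{eq:f} with $U_0(x^*+B\xi)=\frac12\sum_j\omega_j^2\xi_j^2+u_3(\xi)$ and $u_3=\kappa\xi_1^2\xi_2$. The constant $K$ is now fixed. Put $y=\xi$ and $q=\sqrt Kw$, and let a prime denote the derivative with respect to $\sqrt Kt$. From \eqref{eq:cumloc}, \eqref{eq:W}, and \eqref{eq:z},
\begin{align*}
z_j'=\ii\omega_jz_j+\tfrac12\big(g_j+\sqrt KQ_j(w)\big)+o(\|z\|^2)
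\end{align*}
The resonant terms of $Q$ have real coefficients, because $w_1w_2$ contributes $2\bar z_1z_2$ and $w_1^2$ contributes $-z_1^2$.

Suppose that component $j$ contains a quadratic term $T$ that rotates with frequency $\omega\ne\omega_j$. Replacing $z_j$ by $z_j-T/(\ii(\omega-\omega_j))$ removes it and changes no other quadratic term. After doing this for all such terms, \eqref{eq:res} gives
\begin{align*}
z_1'&=\ii z_1+\tfrac12(a_1-\ii b)\bar z_1z_2+o(\|z\|^2)\\
z_2'&=2\ii z_2+\tfrac12(a_2+\ii b)z_1^2+o(\|z\|^2)\\
z_j'&=\ii\omega_jz_j+o(\|z\|^2),\qquad j\ge3
\end{align*}
with real $a_1,a_2$. Let $\Phi=\mathrm{Im}(\bar z_1^2z_2)$ and $A=(|z_1|^2+|z_2|^2)^{1/2}$. Then, for a constant $C$,
\begin{align*}
\Phi'&=b|z_1|^2\big(|z_2|^2+\tfrac12|z_1|^2\big)+o(\|z\|^4)\\
|(\|z\|^3)'|&\le C\|z\|\,|z_1|^2A+o(\|z\|^4)
\end{align*}
Fix $\eta>0$ so small that $C\eta^{2/3}<b/4$ and that $\Psi=\Phi-\eta\|z\|^3$ is positive somewhere. By homogeneity, $\Psi$ is positive at points arbitrarily close to the origin. Where $\Psi>0$, we have $\eta\|z\|^3<|z_1|^2|z_2|$. This implies $|z_1|^2\ge\eta\|z\|^2$ and $A\ge\eta^{1/3}\|z\|$. On this set,
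\begin{align*}
\Psi'&\ge\Big(\frac b2-C\eta^{2/3}\Big)|z_1|^2A^2+o(\|z\|^4)\\
&\ge\frac b4\eta^{5/3}\|z\|^4+o(\|z\|^4)
\end{align*}
Thus $\Psi(0)=0$, and near the origin $\Psi'>0$ wherever $\Psi>0$. By Chetaev's theorem \cite[Thm.~4.3]{khalil}, the equilibrium is unstable. \hfill\QED

\subsubsection*{6) Proof of Proposition~\ref{prop:rep}}
The derivative $\ell_1'(s)=3-\frac{72}5s+18s^2$ has negative discriminant, and $\ell_3'>0$. Hence the costs are strictly increasing.

For \eqref{eq:rep}, $v^TG(x)v=\sum_iv_i^2/x_i$. Take $x^*=\frac13\mathbf 1$, and let $B$ have the columns $(1,-1,0)^T/\sqrt6$ and $(1,1,-2)^T/\sqrt{18}$. Then $B^TG(x^*)B=I$ and $N_{jk}(\xi)=9\sum_iB_{ij}B_{ik}(B\xi)_i$. This gives $\alpha=\beta=1/\sqrt2$, and by \eqref{eq:const},
\begin{align*}
b=\frac{3}{5\sqrt2},\quad\kappa=-\frac{4}{5\sqrt2},\quad\mu=\frac{9\sqrt3}{400}
\end{align*}
The game has $U=\sum_i\int_0^{s_i}\ell_i$, where $s=B\xi$. We compute
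\begin{align*}
s_1^2+s_2^2&=\tfrac13\xi_1^2+\tfrac19\xi_2^2,\qquad s_3^2=\tfrac29\xi_2^2\\
s_1^3+s_2^3&=\tfrac1{3\sqrt2}\big(\xi_1^2\xi_2+\tfrac19\xi_2^3\big)
\end{align*}
The quadratic part of $U$ is $\frac32(s_1^2+s_2^2)+\frac{33}4s_3^2=\frac12(\xi_1^2+4\xi_2^2)$. In the cubic part $-\frac{12}5(s_1^3+s_2^3)$, the coefficient of $\xi_1^2\xi_2$ is $\kappa$. The only term that depends on $\lambda$ is $\frac{729\sqrt3}{1600}\lambda^{-1/2}s_3^4=\mu\lambda^{-1/2}\xi_2^4$. Hence $U$ has the form \eqref{eq:U}, and Lemma~\ref{lem:cycle} applies.

For the last statement, note that \eqref{eq:rep} is linear in $p$. If $(p(t),x(t))$ solves the closed loop for $(\F,\lambda)$, then $(cp(ct),x(ct))$ solves it for $(c\F,c\lambda)$. Take $c=\lambda'/\lambda$. \hfill\QED

\subsection*{D. Proof of Proposition~\ref{prop:family}}
The field \eqref{eq:family} can be written as $\V_i=\sum_j(J_{ji}-J_{ij})$, where
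\begin{align*}
J_{ij}=x_i\varrho(p_j-p_i)+rx_ix_j\Big[\tanh\frac{p_j-p_i}r\Big]_+
\end{align*}
The flow $J_{ij}$ is positive if $x_i>0$ and $p_j>p_i$, and is zero otherwise. Hence $p^T\V=\sum_{i,j}J_{ij}(p_j-p_i)\ge0$. Equality holds exactly when $x$ maximizes $p^Ty$ over $\X$, and in that case all flows vanish. This proves \eqref{eq:ns} and \eqref{eq:pc}.

\textit{The case $\lambda>r$.} Define
\begin{align*}
\St=\St^\varrho+\frac{r^2}2\sum_{i,j}x_ix_j\ln\cosh\frac{p_i-p_j}r
\end{align*}
Then $\nabla_p\St=\V$ and $\partial\St/\partial x_i=\chi(p_i)$, where
\begin{align*}
\chi(s)=\sum_l\Gamma(p_l-s)+r^2\sum_lx_l\ln\cosh\frac{s-p_l}r
\end{align*}
Since $\chi'\le r$,
\begin{align*}
\nabla_x^T\St\,\V=\sum_{i,j}J_{ij}\big(\chi(p_j)-\chi(p_i)\big)\le r\,p^T\V
\end{align*}
Along the closed loop, $\mathcal E=\St+\lambda U$ therefore satisfies
\begin{align*}
\dot{\mathcal E}=-\lambda p^T\V+\nabla_x^T\St\,\V\le-(\lambda-r)p^T\V
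\end{align*}
Solutions are bounded because $\F$ is. By LaSalle's theorem, $p^T\V=0$ on every limit set. Along a solution in such a set, $x$ equals a constant $\bar x$ that maximizes $p(t)^Ty$, and $p(t)\to\Pi\F(\bar x)$. Thus $\bar x=x^*$. It follows that every solution has $x(t)\to x^*$, and then $p(t)\to\Pi\F(x^*)$. If $x^*$ is interior, then $\mathcal E$ has a strict local minimum at $(0,x^*)$, which gives Lyapunov stability.

\textit{The case $n=2$.} Put $s=x_1$, $q=p_1-p_2$, and $\varphi(s)=\F_1-\F_2$. The function $\varphi$ is strictly decreasing. We have $\dot q=\lambda(\varphi(s)-q)$ and $\dot s=v$, where
\begin{align*}
v=(1-s)\varrho(q)-s\varrho(-q)+rs(1-s)\tanh(q/r)
\end{align*}
Suppose first that $\varphi$ has no zero in $(0,1)$. By symmetry, assume $\varphi\ge0$. Then $q(t)\ge-|q(0)|e^{-\lambda t}$, so $\dot s\ge-Ce^{-\lambda t}$ for some $C$. Since $s$ is bounded, it converges, and so does $q$. The limit is an equilibrium, and \eqref{eq:ns} identifies it as the stated one.

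Suppose now that $\varphi(s^*)=0$ with $s^*\in(0,1)$. A solution cannot remain at $s=0$ or $s=1$ forever, because $\varphi(0)>0>\varphi(1)$. Once in $(0,1)$ it stays there, because $-Cs\le v\le C(1-s)$ for bounded $q$. On $\R\times(0,1)$, define
\begin{align*}
\mathcal E={}&\frac{\Gamma(q)}s+\frac{\Gamma(-q)}{1-s}+r^2\ln\cosh\frac qr\\
&-\lambda\int_{s^*}^s\frac{\varphi(a)}{a(1-a)}\,\mathrm da
\end{align*}
This function is positive except at $(0,s^*)$, and it tends to infinity as $s\to0$ or $s\to1$, uniformly in $q$. Since $\partial_q\mathcal E=v/(s(1-s))$,
\begin{align*}
\dot{\mathcal E}=-\frac{\lambda qv}{s(1-s)}+\Big(\frac{\Gamma(-q)}{(1-s)^2}-\frac{\Gamma(q)}{s^2}\Big)v
\end{align*}
Both terms are nonpositive because $v$ has the sign of $q$, and the first is negative unless $q=0$. Lyapunov stability follows, and LaSalle's theorem gives convergence as before. \hfill\QED

\begin{thebibliography}{99}
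\bibitem{hs} J.~Hofbauer and W.~H. Sandholm, ``Stable games and their dynamics,'' \emph{J. Econ. Theory}, vol.~144, no.~4, pp.~1665--1693, 2009.
\bibitem{fs} M.~J. Fox and J.~S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol.~4, no.~4, pp.~561--583, 2013.
\bibitem{psm} S.~Park, J.~S. Shamma, and N.~C. Martins, ``Passivity and evolutionary game dynamics,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp.~3553--3560. Numbering refers to arXiv:1803.07744.
\bibitem{pms} S.~Park, N.~C. Martins, and J.~S. Shamma, ``Payoff dynamics model and evolutionary dynamics model: Feedback and convergence to equilibria,'' arXiv:1903.02018, 2019.
\bibitem{am} M.~Arcak and N.~C. Martins, ``Dissipativity tools for convergence to Nash equilibria in population games,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~8, no.~1, pp.~39--50, 2021.
\bibitem{km} S.~Kara and N.~C. Martins, ``Pairwise comparison evolutionary dynamics with strategy-dependent revision rates: Stability and $\delta$-passivity,'' arXiv:2107.02835, 2021.
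\bibitem{cert} J.~Cert\'orio, N.~C. Martins, K.~Chang, P.~Nuzzo, and Y.~Shoukry, ``Passivity tools for hybrid learning rules in large populations,'' arXiv preprint, 2024.
\bibitem{hankins} M.~S. Hankins, J.~Cert\'orio, T.~Jeng, and N.~C. Martins, ``Nash equilibrium learning in large populations with first-order payoff modifications,'' \emph{IEEE Control Syst. Lett.}, 2025, arXiv:2504.16222.
\bibitem{ccw} N.~C. Martins, J.~Cert\'orio, and M.~S. Hankins, ``Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning,'' \emph{IEEE Trans. Autom. Control}, 2025, arXiv:2408.00647.
\bibitem{jm} T.~Jeng and N.~C. Martins, ``Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov,'' arXiv:2610.04086, 2026.
\bibitem{ms} M.~A. Mabrok and J.~S. Shamma, ``Passivity analysis of higher order evolutionary dynamics and population games,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016, pp.~6129--6134.
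\bibitem{ags} H.~Abdelraouf, V.~Gupta, and J.~S. Shamma, ``Stabilization limits of payoff-based higher-order replicator dynamics,'' arXiv:2608.15308, 2026.
\bibitem{lm} R.~Laraki and P.~Mertikopoulos, ``Inertial game dynamics and applications to constrained optimization,'' \emph{SIAM J. Control Optim.}, vol.~53, no.~5, 2015, arXiv:1305.0967.
\bibitem{smith} M.~J. Smith, ``The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov,'' \emph{Transp. Sci.}, vol.~18, no.~3, pp.~245--252, 1984.
\bibitem{crs} B.~Coppi, M.~N. Rosenbluth, and R.~N. Sudan, ``Nonlinear interactions of positive and negative energy modes in rarefied plasmas (I),'' \emph{Ann. Phys.}, vol.~55, 1969.
\bibitem{opwk} V.~N. Oraevskii, V.~P. Pavlenko, H.~Wilhelmsson, and E.~Ya. Kogan, ``Stabilization of explosive instabilities by nonlinear frequency shifts,'' \emph{Phys. Rev. Lett.}, vol.~30, 1973.
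\bibitem{tj} P.~D. Taylor and L.~B. Jonker, ``Evolutionary stable strategies and game dynamics,'' \emph{Math. Biosci.}, vol.~40, pp.~145--156, 1978.
\bibitem{sandholm} W.~H. Sandholm, ``Pairwise comparison dynamics and evolutionary foundations for Nash equilibrium,'' \emph{Games}, vol.~1, no.~1, pp.~3--17, 2010.
\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\bibitem{svm} J.~A. Sanders, F.~Verhulst, and J.~Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd~ed. Springer, 2007.
\end{thebibliography}

\end{document}
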